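# The Optimal Radius and the Set-Covering Bound for the *p*-Center Problem on Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elloumi, Labbé, and Pochet (2004) bound the optimal radius $OPT$ of the *p*-center problem from below by a fractional set-covering bound $LB^*$, which they found nearly exact on randomly generated networks. We analyze both quantities for shortest-path distances in the complete graph on $n$ vertices with independent exponential edge lengths of mean $n$, every vertex being a client and a site. Let $L=\log(n/p)$. For every $1\le p=o(n)$ we prove that $OPT=2L-2\log L+\log(2\pi^2/3)+o(1)$ in probability. If also $p\to\infty$, then $OPT-LB^*$ converges to $\log(\pi^2/3)$, so the relative gap vanishes. Under the same conditions, a branch-and-bound proof of optimality for the set-covering formulation, with variable branching and no cuts, needs $(n/p)^{\Omega(p)}$ nodes with high probability. After rescaling, the results extend to random graphs with uniform lengths and edge probability at least $2L/n$.

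*Key words:* facility location; *p*-center; probabilistic analysis; random shortest-path metric; integrality gap

## 1. Introduction

Consider a network on a set $V$ of $n$ vertices, each of which is both a client and a candidate site. Write $d(i,j)$ for the shortest-path distance. The symmetric *p*-center problem asks for
$$OPT=\min_{|S|\le p}\ \max_{i\in V}\ d(i,S).$$
A radius $\rho$ is attainable exactly when the system
$$\sum_{j\in V}y_j\le p,\qquad \sum_{j:\,d(i,j)\le\rho}y_j\ge1\quad(i\in V)\tag{$SC_\rho$}$$
has a 0–1 solution.

Elloumi, Labbé, and Pochet (2004) introduced the bound $LB^*$, the least $\rho$ for which $(SC_\rho)$ has a solution in $[0,1]^V$, and built an exact method on it. Gaar and Sinnl (2022) later reached the same bound by lifting inequalities. The guarantee proved by Elloumi et al. is only $LB^*\ge OPT/2$. Yet they observed $LB^*=OPT$ on 36 of the 40 OR-Lib instances, which are networks with random edges and lengths. This raises two questions. How large is the gap on a typical network, and does a small gap make the exact method fast?

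We study these questions in the standard model of a random network, the complete graph with independent exponential edge lengths $\ell_{uv}$ of mean $n$. Janson (1999) showed that a typical distance, a typical eccentricity, and the diameter are asymptotic to $\log n$, $2\log n$, and $3\log n$. Bhamidi and van der Hofstad (2017) found the limit law of the diameter. Bringmann et al. (2015) and Klootwijk and Manthey (2019) analyze heuristics for the *p*-median and facility location problems in this model. The closest work in spirit is that of Ahn et al. (1988), who study the LP gap and the size of branch-and-bound trees for the *p*-median problem in other random models. We know of no earlier determination of the second-order term of $OPT$, even for $p=1$.

Throughout, $1\le p=p(n)=o(n)$, and
$$\nu=n/p,\qquad L=\log\nu\to\infty,\qquad r(\lambda)=2L-2\log L+\log\lambda .$$
"Whp" means with probability tending to 1, and random $o(1)$ terms tend to 0 in probability. Our main results are
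$$OPT=r(2\pi^2/3)+o(1),\qquad\text{and, if }p\to\infty,\qquad LB^*=r(2)+o(1).$$

Section 2 describes how balls grow. Section 3 proves both lower bounds. Section 4 finds a covering problem with independent entries inside the network. We solve it in integers in §5 and fractionally in §6, where we also bound the size of branch-and-bound trees. Section 7 treats sparse networks, and §8 discusses the limits of the results.

## 2. Growing Balls in the Random Network

Let $B(S,t)=\{v:d(v,S)\le t\}$. To *explore* from a root in a *pool* of vertices is to run Dijkstra's algorithm on the subgraph induced by the root and the pool, reading distance as time. We stop at a deadline, or when the number of reached vertices attains a cap. The reached vertices form the *cluster* and leave the pool. Let $\hat d(v)$ be the arrival time of $v$. Let $Z(t)$ be the cluster size at time $t$, kept constant once the cap is attained.

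**Observation 1.** Suppose the exploration stops at time $T$. For $v$ in the cluster and $u$ still in the pool, it has revealed only that $\ell_{uv}>T-\hat d(v)$. Given the history, the *excesses* $E_{uv}=\ell_{uv}-T+\hat d(v)$ are therefore independent exponentials with the original rate. Edges inside the remaining pool, and edges outside the explored subgraph, have not been examined. □

A Yule process $Y$ starts at 1 and moves from $m$ to $m+1$ at rate $m$. The variable $Y(t)$ is geometric with mean $e^t$. Moreover, one can write
$$Y(t)=1+\Pi\big(W(e^t-1)\big),\tag{1}$$
where $W$ is exponential with mean 1 and $\Pi$ is an independent unit-rate Poisson process (Kendall 1966).

**Observation 2.** With $m$ vertices in the cluster and $n'$ in the pool, the next arrival occurs at rate $mn'/n$. If all rates lie between $(1-\eta)m$ and $m$, rescaling the waiting times couples $Z$, given the past, with a Yule process so that
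$$\min\{Y((1-\eta)t),\text{cap}\}\le Z(t)\le Y(t).$$
Suppose $t\to\infty$, $\eta t\to0$, and $e^t=o(\text{cap})$. Then whp the cap is not attained, and by (1)
$$e^{-t}\Big(Z(t),\int_0^tZ\Big)\to(W,W)\tag{2}$$
in distribution, uniformly over such rates. If the edges at the root are conditioned to be longer than $a$, the same holds with time counted from $a$. □

The following heuristic explains the constant and is not used in the proofs. A ball around $v$ has about $W_ve^t$ vertices. Choosing $p$ sites with $W_v\approx\sigma L$ has probability about $e^{-\sigma pL}$. Such sites miss client $i$ at radius $r(\lambda)$ with probability $e^{-x}$, where $x$ is proportional to $W_i$. The values $x$ have density $pL/(\sigma\lambda)$. Define
$$h(x)=-\log(1-e^{-x}),\qquad\text{so that}\qquad\int_0^\infty h=\sum_{m\ge1}m^{-2}=\zeta(2).$$
There are about $e^{pL}$ sets of $p$ sites. A cover should thus exist when $\sigma+\zeta(2)/(\sigma\lambda)<1$ for some $\sigma$, that is, when $\lambda>4\zeta(2)=2\pi^2/3$.

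## 3. Lower Bounds on $OPT$ and $LB^*$

Fix $\lambda>0$ and $D\ge1$, and let $r=r(\lambda)$. In this section,
$$a=L-\log(DL),\qquad t_1=L-3\log L,\qquad t_2=r-t_1,\qquad \mu=ne^{-a}=DpL.$$
Then $e^{t_2-a}=\lambda DL^2$, and $t_1<a$ for large $n$.

Call a vertex *remote* if all its edges are longer than $a$. Such vertices also govern the diameter (Bhamidi and van der Hofstad 2017). Let $A$ be the set of remote vertices, and put $z_i=|B(i,t_2)|/(\lambda L^2)$.

**Lemma 1.**

*(i) For a fixed bounded, continuous, nonincreasing $g\ge0$,*
$$\sum_{i\in A}g(z_i)=pL\Big(\int_0^\infty g(z)e^{-z/D}dz+o(1)\Big).$$
*In particular, $|A|\le2\mu$ whp.*

*(ii) A fixed set $U$ of $(1-o(1))n$ vertices avoids $A$ with probability at most $e^{-(1-o(1))\mu}$.*

**Proof.** (i) Let $X$ be the sum. A vertex is remote with probability $(1+o(1))e^{-a}$, and given this event, $z_i\to DW$ by (2). This gives the stated value for $\mathbb EX$.

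Two vertices are both remote with probability $(1+o(1))e^{-2a}$. Given that event, explore from them in turn, with both excluded from the pool, deadline $t_2$, and cap $\lfloor L^3\rfloor$. The clusters lie in the true balls and $g$ is nonincreasing, so (2) gives $\mathbb E[g(z_i)g(z_{i'})]\le(\mathbb Eg(DW))^2+o(1)$. Hence $\operatorname{Var}X=o(\mu^2)$, and Chebyshev's inequality applies.

(ii) Work in the graph of edges of length at most $a$. Let $\mathcal N_m$ be the event that the first $m$ vertices of $U$ are not isolated. For any other vertex $v$,
$$\mathbb P(v\text{ isolated},\,\mathcal N_m)\ge e^{-a}\,\mathbb P(\mathcal N_m\text{ holds after deleting }v).$$
Deleting $v$ destroys $\mathcal N_m$ only if $v$ is the sole neighbor of some vertex. By symmetry among the $n-m$ choices of $v$, this has conditional probability at most
$$\frac{\mathbb E[\#\{u:\deg u\le1\}\mid\mathcal N_m]}{n-m}=O\Big(\frac{nae^{-a}}{n-m}\Big).$$
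Here we used the inequality of Harris (1960): under a product measure, an increasing and a decreasing event are negatively correlated.

The bound is $o(1)$ while $n-m\ge ne^{-a/2}$. So $\mathbb P(\mathcal N_{m+1}\mid\mathcal N_m)\le1-(1-o(1))e^{-a}$ for $(1-o(1))n$ values of $m$. Multiplying these bounds proves (ii). □

For a set $S$ of sites, let $s(S)=|B(S,t_1)|L^2/n$, and let $\chi_i$ be the indicator of $d(i,S)\le r$. A *score* is a bounded function $F(z,\chi)$ that is continuous and nonincreasing in $z\ge0$ and satisfies $F(z,0)\le F(z,1)$. Put $F(S)=\sum_{i\in A}F(z_i,\chi_i)$ and
$$\Psi_\sigma(F)=\int_0^\infty\Big[(1-e^{-\sigma\lambda z})e^{F(z,1)}+e^{-\sigma\lambda z}e^{F(z,0)}-1\Big]e^{-z/D}dz .$$

**Proposition 1.** *Fix $\gamma\in(0,1]$, $0<\delta\le\sigma\le2$, and a score $F$. Let $k=\lceil\gamma p\rceil$. Whp every $k$-set $S$ has $s(S)\le2$, and every $k$-set with $\sigma-\delta\le s(S)\le\sigma$ satisfies*
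$$F(S)\le pL\big(k/p-\sigma+\Psi_\sigma(F)+2\delta\big).$$

**Proof.** There are at most $(en/k)^k=e^{kL+O(p)}$ sets. Fix one, explore from all its vertices simultaneously until time $t_1$, and let $B=B(S,t_1)$.

The size $|B|$ is dominated by a sum of $k$ independent geometric variables of mean $e^{t_1}$. It is therefore dominated by $k+e^{t_1}X$, where $X$ is a sum of $k$ independent unit exponentials. Since $n/L^2=pLe^{t_1}$, Chernoff's bound with parameter $1-1/L$ gives, for fixed $u\ge0$,
$$\mathbb P(s(S)\ge u)\le\exp(-upL+O(p\log L)).\tag{3}$$
A union bound with $u=2$ proves the first assertion.

Now condition on an outcome of this exploration with $s(S)\le\sigma$. We show that, uniformly,
$$\mathbb E\big[e^{F(S)}\mathbf 1\{|A|\le2\mu\}\big]\le\exp\big(pL(\Psi_\sigma(F)+o(1))\big).\tag{4}$$
The second assertion then follows from (3) with $u=\sigma-\delta$, Markov's inequality, and a union bound.

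Let $G=\sup|F|$. Since $t_1<a$, we have $A\cap B\subseteq S$, and these vertices contribute $O(p)$ to $F(S)$. Let $E_{uv}$, for $u\in B$ and $v\notin B$, be the excesses. A client $i\notin B$ has $\chi_i=1$ exactly when some path in $V\setminus B$ from $i$ to a vertex $v$ satisfies
$$\text{length of the path}+E_{uv}\le t_2\quad\text{for some }u\in B.\tag{5}$$
Fix $A_0\subseteq V\setminus B$ of size $m\le2\mu$. We bound the contribution of the event $A\setminus B=A_0$ to (4) in four steps.

*Step 1.* All edges between $A_0$ and $V\setminus(B\cup A_0)$ must be longer than $a$. Since $a(|B|+m)/n\to0$, this has probability $((1+o(1))e^{-a})^m$. Condition on it.

*Step 2.* Explore in turn from each $i\in A_0$, starting with the pool $V\setminus(B\cup A_0)$, with deadline $t_2$ and cap $\lfloor L^3\rfloor$. Observation 2 applies with $\eta=O(L^{-2})$. Let $C_i$ be the cluster, and put $\hat z_i=|C_i|/(\lambda L^2)\le z_i$.

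Set $\hat\chi_i=1$ if the cap is attained, or if $\hat d(v)+E_{uv}\le t_2$ for some $v\in C_i\setminus\{i\}$ and $u\in B$. Otherwise set $\hat\chi_i=0$. Given the exploration, the second event has probability at most
$$1-\exp\Big(-\sigma L^{-2}\int_0^{t_2-a}Z\Big).$$
By (2), the expectation of $e^{F(\hat z_i,\hat\chi_i)}$ given the earlier clients is at most $1+\Psi_\sigma(F)/D+o(1)$.

*Step 3.* Call an edge *bad* if it joins two different clusters $C_i,C_{i'}$ and has length at most $t_2$. Also call it bad if it joins $i\in A_0$ to $u\in B$ and has $E_{ui}\le t_2$. Given Steps 1–2, each candidate edge is bad independently with probability at most $t_2/n$. The number $K$ of bad edges thus has mean at most
$$(m^2L^6+m|B|)\,t_2/n=O(p),$$
and $\mathbb Ee^{4GK}=e^{O(p)}$.

If no bad edge touches $C_i$, then $\chi_i\le\hat\chi_i$. Indeed, unless the cap is attained, a path as in (5) could leave $C_i$ only along a bad edge, and its end $v$ differs from $i$. Each bad edge touches at most two clusters, so
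$$\sum_{i\in A_0}F(z_i,\chi_i)\le\sum_{i\in A_0}F(\hat z_i,\hat\chi_i)+4GK.$$

*Step 4.* The final pool $U$ has $(1-o(1))n$ vertices and must avoid $A$. Given Steps 1–3, the edges touching $U$ are independent and stochastically at least as long as in the original model. By Lemma 1(ii), this step contributes a factor at most $e^{-(1-o(1))\mu}$.

There are at most $n^m/m!$ choices of $A_0$. The left side of (4) is therefore at most
$$e^{-\mu+o(pL)}\sum_{m\ge0}\frac{\mu^m}{m!}\Big(1+\frac{\Psi_\sigma(F)}D+o(1)\Big)^m=e^{pL(\Psi_\sigma(F)+o(1))}.\qquad\square$$

**Corollary 1.** *If $\lambda<4\zeta(2)$, then whp $OPT>r(\lambda)$.*

**Proof.** Choose $\delta$ with $1/\delta$ an integer and $2\sqrt{\zeta(2)/\lambda}>1+4\delta$. For each $\sigma\in\{\delta,2\delta,\dots,2\}$, use the score
$$F(z,1)=\min\{h(\sigma\lambda z),D\},\qquad F(z,0)=-D.$$
Since $(1-e^{-x})e^{h(x)}=1$, we have $\Psi_\sigma(F)\le De^{-D}$. Take $D$ so large that $De^{-D}\le\delta$ and, for all these $\sigma$,
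$$\int_0^\infty F(z,1)e^{-z/D}dz>\frac{\zeta(2)}{\sigma\lambda}-\delta .$$
Apply Lemma 1(i), and Proposition 1 with $\gamma=1$. Whp, a $p$-set covering all clients would give $\sigma+\zeta(2)/(\sigma\lambda)\le1+4\delta$ for some $\sigma$. This is impossible, as the left side is at least $2\sqrt{\zeta(2)/\lambda}$. □

**Corollary 2.** *If $\lambda<2$, then whp $LB^*>r(\lambda)$.*

**Proof.** Let $\beta=\sqrt{2/\lambda}>1$. Choose $\gamma$, and then $\delta$ with $1/\delta$ an integer, so that $(1-\gamma)(\beta-\delta)>1+2\delta/\gamma$. Use the score
$$F(z,1)=\min\{\log^+(\beta/z),D\},\qquad F(z,0)=0.$$
Then
$$\Psi_\sigma(F)\le\int_0^\beta\sigma\lambda z(\beta/z-1)\,dz=\sigma.$$
Proposition 1, applied on the same grid of values $\sigma$, shows that whp every $k$-set has $F(S)\le kL(1+2\delta/\gamma)$. Also $\int_0^\beta\log(\beta/z)\,dz=\beta$. So for large $D$, Lemma 1(i) gives $\sum_{i\in A}F(z_i,1)\ge(\beta-\delta)pL$ whp.

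Suppose $y$ is a fractional solution of $(SC_r)$, increased so that its total is $p$. Draw $k$ independent sites from the distribution $y/p$, and extend them to a $k$-set $S$. Each client is covered with probability at least $1-(1-1/p)^k\ge(1-\gamma)k/p$. Thus $\mathbb EF(S)\ge(1-\gamma)(\beta-\delta)kL$, a contradiction. □

## 4. Reduction to a Covering Problem with Independent Entries

**Proposition 2.** *Fix $\lambda>0$ and $\varepsilon\in(0,1/2)$, and let $r=r(\lambda)$. On an extension of the probability space, one can whp construct a set $A$ of clients, numbers $x_i>0$ for $i\in A$, a set $H$ of $N=\lceil pe^{(1/2-\varepsilon)L}\rceil$ sites, and a bipartite graph $\Gamma$ between $A$ and $H$ with the following properties.*

*(a) Given $(A,x,H)$, each pair $(i,j)$ is an edge of $\Gamma$ independently with probability $q_i=1-e^{-x_i/p}$. Every edge satisfies $d(i,j)\le r$.*

*(b) Whp $|A|\le2pL^{14}$, and at most $p/L$ of the $x_i$ are below $L^{-3}$. For every fixed nonincreasing, square-integrable $\varphi\ge0$ with $\varphi(x)=O(e^{-x/4})$ at infinity,*
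$$\sum_{i\in A}\varphi(x_i)\le\frac{2pL}\lambda\Big(\int_0^\infty\varphi+o(1)\Big).$$

*(c) Let $S\subseteq H$, with $|S|\ge p/L$, be chosen as a function of $(A,x,H,\Gamma)$. Whp at most $p/L$ vertices outside $A$ are farther than $r$ from $S$.*

**Proof.** We use new parameters:
$$b=L^{18},\qquad e^a=\frac\nu{L^{14}},\qquad e^{t_1}=\frac{2b}L,\qquad e^{t_2}=\frac{\lambda\nu^2}{2bL}.$$
Again $t_1+t_2=r$. Write $\ell=\min(\ell^1,\ell^2)$, where the two layers are independent exponentials of rates $(1-L^{-2})/n$ and $L^{-2}/n$. Let $A$ be the set of vertices all of whose edges have $\ell^1>a$. Chebyshev's inequality gives $|A|=(1+o(1))pL^{14}$.

Condition on $A$. Let $P_0$ be the product law in which only the edges touching $A$ are conditioned to exceed $a$. The law of $\ell^1$ is $P_0$ conditioned on a decreasing event, namely that every other vertex has an edge of length at most $a$. By Harris's inequality, this law is stochastically smaller than $P_0$. Stochastic domination can be realized by a coupling (Strassen 1965). So we may take $\tilde\ell\ge\ell^1$ with law $P_0$, the pair being independent of $\ell^2$.

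We construct everything using $\tilde\ell$, starting with the pool $V\setminus A$. The clusters below occupy $O(n/L^3)$ vertices in total, so Observation 2 applies with $\eta=2L^{-2}$.

*Clients.* Explore from each $i\in A$, with deadline $t_2$ and cap $\lceil\nu L/b\rceil$. Put $x_i=b|C_i|/\nu$. Given the past, $x_i$ dominates $\min\{bY'/\nu,L\}$, where $Y'$ is geometric with success probability $g=(1+o(1))e^{a-t_2}$. Each value of $Y'$ has probability at most $g$, so
$$\mathbb E\varphi\big(\min\{bY'/\nu,L\}\big)\le\frac{g\nu}b\int_0^\infty\varphi+\varphi(L),\qquad\frac{g\nu}b=\frac{2+o(1)}{\lambda L^{13}}.$$
The sum in (b) is thus dominated by an independent sum whose mean obeys the stated bound. The same estimate for $\varphi^2$ shows that its variance is $O(pL)$. For the indicator of $(0,L^{-3})$, the estimate gives an expected count $O(p/L^2)$. This proves (b).

*Sites.* Next explore from $\lfloor n/L^{21}\rfloor$ roots taken successively from the pool, with deadline $t_1$ and cap $\lceil2b\rceil$. Call a root $j$ *heavy* if
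$$I_j:=\int_0^{t_1}Z=\sum_{u\in C_j}(t_1-\hat d(u))\ge\frac b{1-L^{-2}}.$$
Fix $\delta\in(0,1/2)$. When $W=(1+\delta)L/2$ in (1), and $|\Pi(u)-u|\le b^{2/3}$ for all $u\le2b$, Observation 2 gives $I_j\ge(1+\delta-o(1))b$. The condition on $\Pi$ holds whp, and larger $W$ only increases $Y$.

As $\delta$ is arbitrary, each root is heavy with conditional probability at least $e^{-(1/2+o(1))L}$. Whp at least $N$ roots are heavy. Let $H$ consist of the first $N$.

*The graph.* For $v\in C_i$ with $i\in A$, and $u\in C_j$ with $j\in H$, the excess $E_{uv}$ left by the exploration from $i$ is still unexamined. If $E_{uv}\le t_1-\hat d(u)$, then $d(i,j)\le t_2+t_1=r$. Some such pair exists with probability
$$1-\exp\big(-(1-L^{-2})|C_i|I_j/n\big)\ge q_i.$$
Different pairs $(i,j)$ use disjoint sets of edges. Independent thinning gives (a).

*The other vertices.* Put $b'=\nu L^5/b$. We first bound, in the unconditioned layer $\ell^1$, the probability that $v\notin A$ and that the ball of radius $t_2-1$ around $v$ has fewer than $b'$ vertices.

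The first arrival time $\xi$ from $v$ has density $O(e^{-\xi})$ on $[0,a]$. After that time, and until it has $b'$ vertices, the ball dominates the sum of two independent Yule processes slowed by the factor $1-\eta$. Each ends below $b'$ with probability $O(b'e^{\xi-t_2})$. The probability in question is therefore
$$O\Big(\int_0^ae^{-\xi}(b'e^{\xi-t_2})^2d\xi\Big)=O\Big(\frac{L^{12}}{\nu^2}e^a\Big)=O\Big(\frac1{\nu L^2}\Big).$$
The expected number of these vertices is $O(p/L^2)$.

Now let $v$ have a ball with at least $b'$ vertices. The clusters of $S$ contain at least $pb/(Lt_1)$ vertices. We have $d(v,S)\le r$ if the ball meets these clusters, or is joined to them by an edge with $\ell^2\le1$. The layer $\ell^2$ has not been used, and $t_1=O(\log L)$. The failure probability is thus at most
$$\exp\Big(-\frac{b'}{L^2n}\cdot\frac{pb}{Lt_1}\Big)=e^{-L^2/t_1}\le e^{-2L}.$$
The expected number of such failures is at most $p/\nu$. Markov's inequality gives (c). □

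## 5. The Optimal Radius

We cover $\Gamma$ by a truncated second-moment argument. The truncation discards covers in which a few sites serve too many of the hardest clients. For large $p$, we then boost the success probability by concentration, following an idea of Frieze (1990).

**Lemma 2.** *Let $\Gamma$ be distributed as in Proposition 2(a), with $|A|\le2pL^{14}$. Suppose that, for fixed $\varepsilon,C>0$,*
$$\Theta:=\sum_ih(x_i)\le p\Big(\log\frac Np-2\varepsilon L\Big),\qquad\Delta:=\sum_i(e^{x_i}-1)^{-1/4}\le CpL.$$
*Then whp some $p$ sites cover all but at most $p/L$ clients of $A$ in $\Gamma$.*

**Proof.** A fixed $p$-set $S$ covers $A$ with probability $e^{-\Theta}$. Let $Q$ be the law conditioned on this event. The clients remain independent under $Q$.

Take $T\subseteq S$ with $|T|=m=\alpha p$. Write $e^{-\Theta+\Lambda_T}$ for the probability that $S$ covers $A$, given the edges at $T$. Then $\Lambda_T=\sum_i\Lambda_i$. For a client with $x_i=x$, we have $\Lambda_i=h(x)$ if $T$ covers $i$, and otherwise
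$$\Lambda_i=\log w,\qquad w=\frac{1-e^{-(1-\alpha)x}}{1-e^{-x}}.$$
If $\alpha=1$, then $\Lambda_T=\Theta$ under $Q$, and (6) below is trivial. So assume $\alpha<1$.

*Moments of $\Lambda_i$.* Under $Q$, the set $T$ covers $i$ with probability
$$u=\frac{1-e^{-\alpha x}}{1-e^{-x}}\le\alpha(1+x).$$
Direct computation gives
$$1-u=\frac{e^{(1-\alpha)x}-1}{e^x-1}=e^{-\alpha x}w,\qquad1-w=e^{-(1-\alpha)x}u.$$
The function $(e^x-1)h(x)/x$ is decreasing, being the product of the positive decreasing functions $(1-e^{-x})/x$ and $e^xh(x)$. Therefore
$$\mathbb E_Q\Lambda_i=h(x)-(1-u)h((1-\alpha)x)\le\alpha h(x).$$
From $w\log^2w\le1-w$ we also obtain
$$\mathbb E_Q\Lambda_i^2\le\alpha(1+x)(h(x)^2+e^{-x}).$$
Moreover, $\Lambda_i\le h(x)$, and $(1+x)(h(x)^2+e^{-x})e^{h(x)/8}\le C_0(e^x-1)^{-1/4}$ for an absolute constant $C_0$. For $0<\theta\le1/8$, Taylor's formula now yields
$$\log\mathbb E_Qe^{\theta\Lambda_T}\le\theta\alpha\Theta+C_0\theta^2\alpha\Delta .$$
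Choosing $\theta$ small and fixed, we find $c>0$ such that
$$Q(\Lambda_T>\alpha\Theta+\varepsilon mL)\le e^{-2cmL}.\tag{6}$$

*Truncation.* Call $S$ *good* if it covers $A$ and $\Lambda_T\le|T|(\Theta/p+\varepsilon L)$ for all $T\subseteq S$ with $|T|\ge pe^{-cL}$. For these sizes, $\binom pm\le e^{m(1+cL)}$. So (6) gives $Q(S\text{ good})\to1$, and the number $X$ of good sets satisfies
$$\mathbb EX=(1-o(1))\binom Npe^{-\Theta}.$$

*Second moment.* Let $|S\cap S'|=m=\alpha p$. If $m\ge pe^{-cL}$, conditioning on the edges at $S$ gives
$$e^{2\Theta}\,\mathbb P(S,S'\text{ good})\le e^{m(\Theta/p+\varepsilon L)}\le(N/p)^me^{-\varepsilon mL}.$$
The fraction of pairs with overlap $m$ is at most $\binom pm(p/N)^m$.

If $m<pe^{-cL}$, we use the exact probability that both sets cover $A$:
$$e^{2\Theta}\,\mathbb P(S,S'\text{ cover }A)=\prod_i\Big(1+\frac{e^{\alpha x_i}-1}{(e^{x_i}-1)^2}\Big)\le e^{4\alpha^{1/4}\Delta}.$$
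The inequality follows from $e^{\alpha x}-1\le\alpha(e^x-1)$ and $\log(1+v)\le4v^{1/4}$.

Summing over overlaps gives, for some fixed $c'>0$,
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le(1+o(1))\Big[e^{4CpLe^{-cL/4}}+(1+e^{-\varepsilon L})^p-1\Big]\le(1+o(1))\exp(pe^{-c'L}).$$
A cover therefore exists with probability at least $(1-o(1))\exp(-pe^{-c'L})$. This proves the lemma when $p\le e^{c'L/2}$.

*Larger $p$.* Let $M$ be the least number of clients left uncovered by a $p$-set. The clients' neighborhoods are independent, and changing one changes $M$ by at most 1. The bounded-differences inequality (McDiarmid 1989) gives $\mathbb P(M=0)\le\exp(-2(\mathbb EM)^2/|A|)$. Hence
$$(\mathbb EM)^2\le p^2L^{14}(e^{-c'L}+1/p)=o(p^2/L^2).$$
Markov's inequality completes the proof. □

**Theorem 1.** *In the complete graph with independent exponential lengths of mean $n$, for every $1\le p=o(n)$,*
$$OPT=2L-2\log L+\log\frac{2\pi^2}3+o(1).$$

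**Proof.** Corollary 1 gives the lower bound. For the upper bound, fix $\lambda>4\zeta(2)$ and choose $\varepsilon>0$ with $2\zeta(2)/\lambda+4\varepsilon\le1/2$.

By Proposition 2(b), the hypotheses of Lemma 2 hold whp. By that lemma and Proposition 2(c), some $p$ sites leave at most $2p/L$ vertices farther than $r(\lambda)$. Open a facility at each of these vertices too.

To respect the budget, apply this construction with $p'=p-\lfloor2p/L\rfloor$ in place of $p$. It opens at most $p$ facilities, and $r(\lambda)$ changes by $o(1)$. □

## 6. The Bound $LB^*$ and the Cost of Exact Solution

**Proposition 3.** *Suppose $p\to\infty$, and fix $\lambda>2$. There is $c=c(\lambda)\in(0,1)$ such that whp there exist a set $S_0$ of $o(p)$ sites and a vector $y$ with*
$$0\le y_j\le e^{-cL},\qquad\sum_jy_j\le(1-c)p,$$
*for which every client $i$ with $d(i,S_0)>r(\lambda)$ satisfies $\sum_{j:d(i,j)\le r(\lambda)}y_j\ge1$.*

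**Proof.** Choose $\beta>1$ and $\varepsilon>0$ with $\beta^2/\lambda+3\varepsilon\le1/2$. Apply Proposition 2, and condition on $(A,x,H)$.

Let $P$ be the law of the neighborhood of one site in $\Gamma$. Obtain a product law $Q$ by raising $q_i$ to $\beta/p$ for each client with $L^{-3}\le x_i\le\beta$. By Proposition 2(b), there are $O(pL)$ such clients. Let $R=dQ/dP$.

Since $q_i\ge(x_i/p)e^{-x_i/p}$, each modified client contributes to $\mathbb E_Q\log R$ at most
$$\frac1p\Big(\beta\log\frac\beta{x_i}+x_i-\beta+\frac{\beta^2}p\Big).$$
The function $\beta\log(\beta/x)+x-\beta$ decreases to 0 on $(0,\beta]$, and its integral there is $\beta^2/2$. Proposition 2(b) thus gives
$$\mathbb E_Q\log R\le(\beta^2/\lambda+o(1))L.$$
Each client's term in $\log R$ takes two values that differ by $O(\log L)$, the larger with probability $\beta/p$. Hence $\operatorname{Var}_Q\log R=O(L\log^2L)$. It follows that
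$$Q\big(R\le e^{(1/2-2\varepsilon)L}\big)\to1.$$
This remains true, uniformly, after conditioning on any one client being covered.

For $j\in H$, let $R_j$ be the value of $R$ at its neighborhood, and put
$$y_j=\frac{pR_j}{N\sqrt\beta}\,\mathbf 1\{R_j\le e^{(1/2-2\varepsilon)L}\}\le e^{-\varepsilon L}.$$
Put $y_j=0$ elsewhere. The total has mean at most $p/\sqrt\beta$ and variance at most $pe^{-\varepsilon L}$. So both bounds on $y$ hold whp for any fixed $c<\min\{\varepsilon,1-\beta^{-1/2}\}$.

Under $Q$, each client with $x_i\ge L^{-3}$ is covered with probability at least $(\beta-o(1))/p$. Its total $y$-weight in $\Gamma$ therefore has mean at least $\sqrt\beta-o(1)$, and variance at most $e^{-\varepsilon L}$ times the mean. This weight is below 1 with probability $O(e^{-\varepsilon L})$. Whp at most $p/L$ such clients fail.

Let $S_0$ contain these clients, those with $x_i<L^{-3}$, any $\lceil p/L\rceil$ sites of $H$, and the vertices outside $A$ that those sites miss. By Proposition 2(b) and (c), whp $|S_0|\le4p/L+1=o(p)$. □

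**Theorem 2.** *In the model of Theorem 1, $0\le OPT-LB^*\le\log(\pi^2/3)+o(1)$, so $LB^*/OPT\to1$ in probability. If also $p\to\infty$, then*
$$LB^*=2L-2\log L+\log2+o(1),\qquad OPT-LB^*=\log\frac{\pi^2}3+o(1).$$

**Proof.** The first assertion follows from Theorem 1 and Corollary 2. For the second, take $y$ from Proposition 3 and raise it to 1 on $S_0$. This shows that whp $LB^*\le r(\lambda)$ for every fixed $\lambda>2$. □

To certify optimality, a method based on $(SC_\rho)$ must refute the system for the largest distance $\rho$ below $OPT$. Define a *refutation tree* as a binary tree with two properties. Each internal node fixes one free variable to 0 in one child and to 1 in the other. At each leaf, the system has no solution in $[0,1]^V$ respecting the fixings. The branching rule is arbitrary, and no cuts are added.

**Theorem 3.** *In the model of Theorem 1, suppose also that $p\to\infty$. There is an absolute constant $c_0>0$ such that whp every refutation tree for the largest distance below $OPT$ has at least $(n/p)^{c_0p}$ leaves.*

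**Proof.** Whp $OPT>r(4)$, so $S_0$ and $y$ from Proposition 3 with $\lambda=4$ are valid at the radius in question. Call the sites within that radius of a client *its sites*. Put $m=\lfloor(c/2)e^{cL}\rfloor$ and $\kappa=e^{-cL/2}$.

We walk down the tree at random, in the spirit of the Prover–Delayer games of Beyersdorff et al. (2010). At a node branching on $y_j$, apply the first rule that fits:

1. If $j\in S_0$, choose 1.
2. If $j$ is a site of a client having $m$ sites fixed to 0 and none fixed to 1, choose 1. Call this step *forced*.
3. Toss a coin, choosing 1 with probability $\kappa$.

At any node of the walk, respect the fixings, give value 1 to $S_0$, and give each remaining site the value $y_j/(1-c/2)$. A client with no site fixed to 1 has lost $y$-weight at most $me^{-cL}\le c/2$. So all covering constraints hold. The total weight is at most $|S_0|+(1-c/2)p$ plus the number of sites outside $S_0$ fixed to 1. At a leaf, that number must therefore exceed $cp/2-o(p)$.

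A client forces at most one step, and only after the first $m$ tosses at its sites have all given 0. The expected number of forced steps is at most $n(1-\kappa)^m=o(p)$. Thus, with probability at least $1/2$, at least $cp/4$ tosses give 1.

Each leaf of this kind is reached with probability at most $\kappa^{cp/4}$. Hence there are at least $\frac12e^{c^2pL/8}$ leaves. □

For comparison, complete enumeration examines at most $(en/p)^p$ sets.

## 7. Extension to Sparse Networks with Uniform Lengths

Benchmark networks are usually sparse and have uniformly distributed lengths. Neither feature changes the results when the lengths are continuous and the degree is large enough.

**Corollary 3.** *Let $2L\le\bar d\le n$. Include each edge independently with probability $\bar d/n$, and give it an independent length uniform on $[0,1]$. After all lengths are multiplied by $\bar d$, Theorems 1–3 hold under their respective assumptions on $p$.*

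**Proof.** For each pair of vertices, draw $U$ uniformly from $[0,1]$. Put $\ell=-n\log(1-U)$. Put $\ell'=nU$ if $nU\le\bar d$, and $\ell'=\infty$ otherwise. This couples the exponential model with the rescaled sparse model.

If $\ell\le2L$, then $\ell'\le\ell$. If $\ell'\le2L$, then $\ell\le(1+O(L/n))\ell'$. So for $t\le2L$, the two distances satisfy
$$d(i,j)\le t\ \Longrightarrow\ d'(i,j)\le t\ \Longrightarrow\ d(i,j)\le t+O(L^2/n).$$
Each radius $r(\lambda)$ is eventually below $2L$, and $L^2/n\to0$. Theorems 1 and 2 and Proposition 3 therefore carry over. The proof of Theorem 3 uses only these results. □

## 8. Conclusion

On the random networks studied here, with $p\to\infty$ and $p=o(n)$, the bound $LB^*$ captures both growing terms of the optimal radius and misses the constant term by $\log(\pi^2/3)$. Equivalently, by Theorem 1, about $\pi/\sqrt3\approx1.81$ times as many facilities attain the radius $LB^*+o(1)$. The radius depends only logarithmically on the number of facilities, so this constant-factor covering gap appears as a vanishing relative gap in radius. Closing it by variable branching alone still costs a fixed power of complete enumeration.

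The results are asymptotic in $L$. The OR-Lib instances have integer lengths and $L<5.2$, so our theorems do not predict their exact gaps. In the continuous model, the equality $LB^*=OPT$ seen on most of them fails whp once both $p$ and $n/p$ tend to infinity.

We leave open the limit of the gap for fixed $p\ge2$, the regime $p=\Theta(n)$, and whether efficiently separable valid inequalities can reduce the constant $\log(\pi^2/3)$.

## References

Ahn, S., C. Cooper, G. Cornuéjols, A. Frieze. 1988. Probabilistic analysis of a relaxation for the *k*-median problem. *Math. Oper. Res.* **13** 1–31.

Beyersdorff, O., N. Galesi, M. Lauria. 2010. A lower bound for the pigeonhole principle in tree-like resolution by asymmetric Prover–Delayer games. *Inform. Processing Lett.* **110** 1074–1077.

Bhamidi, S., R. van der Hofstad. 2017. Diameter of the stochastic mean-field model of distance. *Combin. Probab. Comput.* **26** 797–825.

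Bringmann, K., C. Engels, B. Manthey, B. V. R. Rao. 2015. Random shortest paths: Non-Euclidean instances for metric optimization problems. *Algorithmica* **73** 42–62.

Elloumi, S., M. Labbé, Y. Pochet. 2004. A new formulation and resolution method for the *p*-center problem. *INFORMS J. Comput.* **16** 84–94.

Frieze, A. M. 1990. On the independence number of random graphs. *Discrete Math.* **81** 171–175.

Gaar, E., M. Sinnl. 2022. A scaleable projection-based branch-and-cut algorithm for the *p*-center problem. *Eur. J. Oper. Res.* **303** 78–98.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

Janson, S. 1999. One, two and three times log *n*/*n* for paths in a complete graph with random weights. *Combin. Probab. Comput.* **8** 347–361.

Kendall, D. G. 1966. Branching processes since 1873. *J. London Math. Soc.* **41** 385–406.

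Klootwijk, S., B. Manthey. 2019. Probabilistic analysis of facility location on random shortest path metrics. arXiv:1903.11980.

McDiarmid, C. 1989. On the method of bounded differences. *Surveys in Combinatorics*. Cambridge University Press, 148–188.

Strassen, V. 1965. The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.
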